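# Smoothed Complexity of Equilibria in Quantitative Concurrent Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a quantitative concurrent game, several agents jointly move through a finite graph, and each wants to reach its own target cheaply. Already for two players, such a game can have exponentially many Pareto-optimal pure Nash equilibria, and deciding whether it has any is NP-hard. We show that, for every fixed number $k$ of players, both obstacles disappear under slight noise.

Consider a game with $n$ states, $m$ transitions and arbitrary targets. Let all costs be drawn independently from arbitrary densities on $(0,1]$ bounded by $\phi$. With probability $1-\varepsilon$, all Pareto-optimal equilibrium cost vectors are computed exactly in $\mathrm{poly}(m,\phi,1/\varepsilon)$ arithmetic operations. If there are two players, or the target is shared, or targets cannot be left, then the expected number of these vectors is at most $4(8mn^2\phi)^{k-1}$, and the expected running time is polynomial. The exponent of $\phi$ in this bound is optimal.

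## 1 Introduction

A controller for self-interested agents is useful only if no agent profits from disobeying it. When the agents pay for energy or time on the way to their goals, the designer therefore needs a Nash equilibrium of a game with costs. Different equilibria distribute the costs differently, so the designer would like to see all the undominated ones.

Almagor, Alur and Bansal [1] posed this problem for quantitative concurrent graph games. They solve it in polynomial time for a fixed number of players with unary costs. For binary costs, they give two-player games with exponentially many Pareto-optimal equilibria, and they prove that even existence is NP-hard. Both constructions use costs tuned to exponential precision, which measured quantities rarely have. This suggests asking whether the difficulty survives small random perturbations, in the sense of smoothed analysis [16].

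The published smoothed bounds on Pareto sets [3, 4, 8, 14, 15] do not answer this question, because they fix the feasible solutions before the costs are drawn. In a game, the costs themselves decide which outcomes are equilibria. Each player imposes a constraint at every step, comparing its remaining cost with the value of a zero-sum game on the same random costs. Raising one cost can thus destroy equilibria that use the transition and create equilibria that avoid it.

This paper proves that, for every fixed number of players, computing all Pareto-optimal pure equilibria takes polynomial time with high probability when all costs are perturbed independently (Theorem 13). The graph and the targets are unrestricted, and the equilibria are exact for the perturbed game. The same guarantee follows for existence, for the threshold problem and for the price of stability.

For two players, and for a class of $k$-player games that includes all games with a shared target, we obtain a polynomial bound in expectation (Theorem 12). Its exponent in the noise parameter is optimal (Theorem 14).

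The proofs rest on a structural fact. For each player, the simple paths fall into fewer than $2n$ classes. For any two paths $x,y$ in one class, $y$ has a transition whose cost can be varied without affecting the cost of $x$ or the punishments that sustain $x$.

## 2 Perturbed quantitative concurrent games

**Model description.** A game has a set $\Omega$ of $k\ge2$ players, a set $V$ of $n\ge2$ states, an initial state $v_0$, and a target $F_\alpha\subseteq V$ for each player $\alpha$. At each state, every player has a finite nonempty set of actions. Turn-based games are a special case.

A *transition* $e$ consists of a source state $e^-$ and one action per player, and it leads to a state $e^+$. Let $E$ be the set of transitions and $m=|E|\ge n$. Player $\alpha$ pays $c_\alpha(e)>0$ for $e$. For a finite path $x$, we write $c_\alpha(x)$ for the sum of these costs.

An *outcome* is an infinite path from $v_0$. Player $\alpha$ *arrives* when the outcome first visits $F_\alpha$. Its cost is the sum it pays until then, or $\infty$ if it never arrives.

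**Nash equilibrium.** Strategies are pure, and map histories of transitions to actions. A profile of strategies is a *Nash equilibrium* (NE) if no player can lower its cost by changing only its own strategy.

A vector $p$ *dominates* $p'$ if $p\le p'$ and $p\ne p'$. We write $\mathsf{NE}_{\mathsf{PO}}\subseteq[0,\infty]^\Omega$ for the set of NE cost vectors that no other NE cost vector dominates.

**Perturbed costs.** We use the model of Beier and Vöcking [4]. Let $\phi\ge1$. A game is *$\phi$-smooth* if the $km$ costs $c_\alpha(e)$ are independent, and each has a density on $(0,1]$ bounded by $\phi$. An adversary chooses the graph, the targets and the densities. For instance, it may choose nominal costs in $[0,1-1/\phi]$, to which uniform noise from $(0,1/\phi)$ is added.

**Examples.**

1. *Fragile equilibria.* In [1, Example 2], stage $i$ of a chain charges $2^i$ to one of two players, and a final threat enforces every division of the total. After scaling the costs into $[0,1]$, neighboring equilibria differ by an exponentially small amount.
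2. *Dominated outcomes matter.* Two players reach their target in one step. The action pairs $(a,a),(a,b),(b,a),(b,b)$ cost $(.3,.3),(.7,.1),(.1,.7),(.5,.5)$ respectively. The only NE is $(b,b)$, even after small noise, although $(a,a)$ dominates it. So $\mathsf{NE}_{\mathsf{PO}}$ cannot be found by filtering the Pareto-optimal outcomes.

**Problem formulation.** We study three questions about $\phi$-smooth games.

- **P1.** How large is $\mathsf{NE}_{\mathsf{PO}}$?
- **P2.** How quickly can it be computed, with an equilibrium for each vector?
- **P3.** How quickly can one decide existence, test a cost threshold, and compute the price of stability?

**Representation of games.** Transitions are listed explicitly, which takes polynomial space for fixed $k$. Arithmetic operations and comparisons on costs take unit time. Throughout,
$$\Gamma=4mn^2\phi .$$

## 3 Characterization of NE

### 3.1 Punishing a Player

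We first recall the description of equilibria by punishments [1, 10], with proofs for real costs. Fix a player $\alpha$ and omit its subscript.

The *menu* of a transition $e$ consists of $e$ and all transitions obtained from it by changing the action of $\alpha$. The menus partition the transitions out of each state. Intuitively, the other players choose a menu and $\alpha$ chooses from it. Consider the equations
$$C(v)=0\quad(v\in F),\qquad C(v)=\max_{\text{menus }M\text{ at }v}\ \min_{e\in M}\big(c(e)+C(e^+)\big)\quad(v\notin F).\tag{1}$$

**Lemma 1.** *System (1) has a unique solution in $[0,\infty]^V$, computable in polynomial time. The set of states with $C(v)=\infty$ does not depend on the costs.*

**Proof.** Iterate (1), starting from $0$ on $F$ and $\infty$ elsewhere. The iterates decrease to a solution $C$. If $v\notin F$ and $C(v)<\infty$, a minimizer in any menu at $v$ leads to a state of strictly smaller value. By induction in order of value, $n$ iterations suffice. Which entries of an iterate are infinite does not depend on the costs.

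For uniqueness, let $C,C'$ be solutions with $C'(v)<C(v)$, and choose such a $v$ with $C'(v)$ least. Take a maximizing menu for $C$ at $v$, and in it a minimizer $e$ for $C'$. Then
$$c(e)+C'(e^+)\le C'(v)<C(v)\le c(e)+C(e^+).$$
So $C'(e^+)<C(e^+)$ and $C'(e^+)<C'(v)$, contradicting the choice of $v$. ∎

For $e^-\notin F$, define
$$q(e)=c(e)+C(e^+),\qquad g(e)=\min\{q(d):d\text{ in the menu of }e\}.$$
Thus $g(e)\le q(e)$ and $g(e)\le C(e^-)$.

**Lemma 2.** *An outcome $e_1e_2\cdots$ is the outcome of an NE iff, for every player $\alpha$ and every $e_j$ taken before $\alpha$ has arrived,*
$$\text{the cost to }\alpha\text{ of }e_je_{j+1}\cdots\text{ is at most }g_\alpha(e_j).\tag{2}$$

**Proof.** Suppose (2) fails, and take any profile with this outcome. From step $j$ on, let $\alpha$ minimize $q$ in the menu that the other players' strategies are about to select. Then $C$ strictly decreases after step $j$, so $\alpha$ arrives. It pays at most $g(e_j)$ from step $j$ on, which is an improvement.

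Conversely, assume (2). Let everyone follow the outcome, and after a deviation by $\alpha$ let the others always select a maximizing menu in (1). A deviation after arrival gains nothing. If $\alpha$ first deviates earlier, replacing $e_j$ by $d$, it pays at least $q(d)\ge g(e_j)$ from then on, and again gains nothing. ∎

### 3.2 Levels of Transitions

We next identify costs that can vary without changing $C$. For the fixed player, a transition $e$ with $e^-\notin F$ has

- *level 0* if $q(e)=g(e)=C(e^-)<\infty$;
- *level 1* if $q(e)=g(e)<C(e^-)$;
- *level 2* if $q(e)>g(e)$ or $q(e)=\infty$.

Roughly, level 0 is a best reply to the harshest menu, level 1 is a best reply to a milder menu, and level 2 is a concession.

**Remark 3.** For a player who arrives, it suffices to check (2) at transitions of level 2. This follows by backward induction from the arrival. The cost after $e_j$ is at most $C(e_j^+)$, because it is zero or because (2) holds at $e_{j+1}$. So the cost from $e_j$ on is at most $q(e_j)$, which equals $g(e_j)$ at levels 0 and 1.

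Let $R_1(e)$ be the menu of $e$, and let $R_2(e)=\{e\}$.

**Lemma 4.** *Let $e$ have level $\ell\in\{1,2\}$. If $\ell=1$, lower $c(e)$ to any positive value. If $\ell=2$, raise it by any amount. Then $e$ keeps its level, and every transition outside $R_\ell(e)$ keeps its level and its value of $g$. If $\ell=2$, then $g(e)$ is also unchanged.*

**Proof.** We check that the old $C$ still solves (1). If $\ell=2$, the minimum in the menu of $e$ does not change. If $\ell=1$, that minimum decreases and is still attained by $e$, but this menu did not attain the maximum at $e^-$. By uniqueness, $C$ is unchanged. Hence so is $q(d)$ for every $d\ne e$, and the claims follow. ∎

In particular, any two values of $c(e)$ that give $e$ the same positive level agree on all these data.

Call the costs *generic* if no two transitions with the same source have the same finite value of $q$. Then each state has at most one transition of level 0, and each menu has at most one of level below 2.

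**Lemma 5.** *Independent positive costs with densities are almost surely generic.*

**Proof.** Choose a transition of level 0 at each state outside $F$ that has finite value. Following the chosen transitions from such a state $v$ gives a simple path to $F$ of cost $C(v)$.

Suppose distinct transitions $e,d$ have the same source and $q(e)=q(d)<\infty$. One of them, say $e$, was not chosen. Then $c(e)=c(d)+C(d^+)-C(e^+)$ expresses $c(e)$ as an integer combination of the other costs. There are countably many such equations, and each has probability zero. ∎

An *$\alpha$-family* is a set of simple paths with a common first state, none a proper prefix of another, that use no transition with source in $F_\alpha$. The *weight* $\omega(x)$ of such a path is the sum of its levels. Thus $0\le\omega(x)\le2n-2$.

**Lemma 6.** *Let the costs be generic, and let $x\ne y$ be paths of equal weight in an $\alpha$-family. Then $y$ contains a transition $e$ of some level $\ell\in\{1,2\}$ such that $x$ avoids $R_\ell(e)$.*

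**Proof.** Suppose not. Let $\omega_v(x)$ be the level of the transition by which $x$ leaves $v$, or 0 if there is none. Define $\omega_v(y)$ likewise.

Every level-2 transition of $y$ belongs to $x$. For every level-1 transition $e$ of $y$, the path $x$ uses a member of its menu, which is either $e$ or has level 2. Hence $\omega_v(y)\le\omega_v(x)$ for all $v$. Moreover, equality at a positive level means that both paths use the same transition.

The weights are equal, so equality holds at every state. Where $x$ and $y$ first diverge, they therefore use two different transitions of level 0. This contradicts genericity. ∎

## 4 Counting Pareto-Optimal Paths

### 4.1 Reduction to One Player

The constraints of different players depend on independent costs. We use this to treat the players one at a time.

**Definition 7.** Let $X$ be finite and let $f:X\to[0,\infty]$ be a random function. An element $x$ *beats* $B\subseteq X$ if $f(x)<\infty$ and $f(x)<f(y)$ for all $y\in B$. A set $A$ *separates* $x$ from $B$ if $x\in A$ and $A\cap B=\emptyset$.

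A *separator* for $f$ is a finite measure $\nu$ on the collection of subsets of $X$ such that, for all fixed $x$ and $B$,
$$\Pr[x\text{ beats }B]\le\nu\{A:A\text{ separates }x\text{ from }B\}.$$

**Lemma 8.** *Let $f_0,\dots,f_d:X\to[0,\infty]$ be independent random functions. Suppose each of $f_1,\dots,f_d$ has a separator of total mass at most $\Gamma$. Among the finite vectors $(f_0(x),\dots,f_d(x))$, the expected number of undominated ones is at most $\Gamma^d$.*

**Proof.** Condition on $f_0$ and order $X$ by it, breaking ties arbitrarily. Put
$$L_j(x)=\{y:f_j(y)\le f_j(x)<\infty\}.$$
If $x$ is the first element attaining a given undominated vector, then $x$ is the first element of $L_1(x)\cap\dots\cap L_d(x)$.

Let $\nu_1,\dots,\nu_d$ be the separators. Let $p_j(x)$ be the measure, under $\nu_1\otimes\dots\otimes\nu_j\otimes\Pr$, of the event that $x$ is the first element of
$$A_1\cap\dots\cap A_j\cap L_{j+1}(x)\cap\dots\cap L_d(x).$$
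The expectation in question is at most $\sum_xp_0(x)$.

We claim that $p_{j-1}(x)\le p_j(x)$. Fix all coordinates except the $j$th. Let $Y$ be the intersection of the other $d-1$ sets, and let $B$ consist of the elements of $Y$ that precede $x$. If $x\notin Y$, neither event occurs. Otherwise, the first event says that $x$ beats $B$ under $f_j$, and the second says that $A_j$ separates $x$ from $B$. Integrating the inequality of Definition 7 proves the claim.

Finally, $A_1\cap\dots\cap A_d$ has at most one first element. Hence $\sum_xp_d(x)\le\Gamma^d$. ∎

### 4.2 A Separator for Stable Paths

Fix a player $\alpha$ and a number $\theta\ge0$, representing a cost still to be paid. A path $e_1\cdots e_l$ is *$\theta$-stable for $\alpha$* if
$$c(e_j\cdots e_l)+\theta\le g(e_j)\quad\text{whenever }e_j\text{ has level 2}.$$

We will need slightly more general distributions than $\phi$-smooth ones. The costs are *smooth on $H\subseteq E$* if they are all independent and positive with densities, and those of transitions in $H$ have densities on $(0,1]$ bounded by $\phi$.

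**Lemma 9.** *Let $X$ be an $\alpha$-family, and let the costs be smooth on its transitions. Put $f(y)=c(y)$ if $y$ is $\theta$-stable, and $f(y)=\infty$ otherwise. Then $f$ has a separator of mass at most $\Gamma$.*

**Proof.** Let $e$ range over the transitions used by $X$, and let $\ell\in\{1,2\}$, $r\in\{0,\dots,2n-2\}$ and $t\in(0,n-1]$. Define
$$A_r=\{y:\omega(y)=r,\ f(y)<\infty\},$$
$$A_{e,\ell,r,t}=\{y:y\text{ avoids }R_\ell(e),\ \omega(y)=r,\ f(y)<t\}.$$
The second set is evaluated at any positive value of $c(e)$ that gives $e$ level $\ell$, and is empty if there is none. By Lemma 4, it is a well-defined function of the other costs. Put
$$\nu=\sum_r\mathrm{Law}(A_r)+\phi\sum_{e,\ell,r}\int_0^{n-1}\mathrm{Law}(A_{e,\ell,r,t})\,dt .$$
Its mass is at most $(2n-1)\big(1+2m(n-1)\phi\big)\le\Gamma$.

Fix $x$ and $B$. Suppose that $x$ beats $B$ and that the costs are generic. If $B\cap A_{\omega(x)}$ is empty, then $A_{\omega(x)}$ separates $x$ from $B$. The first sum in $\nu$ accounts for this case.

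Otherwise, take a minimizer of $f$ on $B\cap A_{\omega(x)}$. It differs from $x$. By Lemma 6, the following event $\mathcal E_{e,\ell}$ occurs for some $e$ and $\ell$:

> $x$ beats $B$, the transition $e$ has level $\ell$, the path $x$ avoids $R_\ell(e)$, and some minimizer of $f$ on $B\cap A_{\omega(x)}$ contains $e$.

Fix $e$, $\ell$ and all costs except $z=c(e)$. Let $Z\subseteq(0,1]$ be the set of values for which $\mathcal E_{e,\ell}$ occurs, and suppose it is nonempty. By Lemma 4, the following quantities are constant on $Z$:
$$r=\omega(x),\qquad a=f(x),$$
$$b=\min\big(\{n-1\}\cup\{f(y):y\in B\text{ avoids }R_\ell(e),\ \omega(y)=r\}\big).$$
Let $h(z)=\min\{f(y):y\in B,\ e\in y,\ \omega(y)=r\}$. By the definition of the event,
$$a<h(z)\le b\qquad(z\in Z).\tag{3}$$

A simple path through $e$ uses no other member of $R_\ell(e)$. So its levels, and the values of $g$ at its level-2 transitions, are constant on $Z$. Now let $z<z'$ lie in $Z$. The path attaining $h(z')$ remains stable and keeps its weight when $c(e)$ drops to $z$. Therefore
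$$h(z)\le h(z')-(z'-z).$$
Together with (3), this shows that $Z$ has diameter at most $b-a$. The conditional probability of $\mathcal E_{e,\ell}$ is thus at most $\phi(b-a)$.

On the other hand, $A_{e,\ell,r,t}$ separates $x$ from $B$ for every $t\in(a,b]$. After averaging over the other costs, the terms of $\nu$ indexed by $e,\ell$ give the separating sets mass at least $\Pr[\mathcal E_{e,\ell}]$. Summing over $e$ and $\ell$ completes the proof. ∎

### 4.3 Dependence on the Remaining Cost

Let $I$ be a nonempty set of players, and let $H\subseteq E$ contain no transition with source in $\bigcup_{\alpha\in I}F_\alpha$. A *segment family* $X$ consists of all simple paths in $H$ from a given state $u$ to a given state $w$ whose length is at most a given bound.

For $\theta\in[0,\infty)^I$, call a path *$\theta$-stable* if it is $\theta_\alpha$-stable for every $\alpha\in I$. Let $P_X(\theta)$ be the set of $\theta$-stable paths in $X$ whose vectors $(c_\alpha)_{\alpha\in I}$ are undominated among those paths.

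**Lemma 10.** *Let the costs be smooth on $H$, and fix $\theta$ and $\theta'$ with $0\le\theta'_\alpha-\theta_\alpha\le\eta$ for all $\alpha\in I$. Then:*

1. $\mathbb E|P_X(\theta)|\le\Gamma^{k-1}$.
2. $\Pr[P_X(\theta)\not\subseteq P_X(\theta')]\le kmn\phi\,\Gamma^{k-1}\eta$.

**Proof.** The set $X$ is an $\alpha$-family for each $\alpha\in I$, and its paths almost surely have distinct costs. The function in Lemma 9 depends only on $c_\alpha$. Part 1 therefore follows from Lemmas 8 and 9.

For part 2, note that every $\theta'$-stable path is $\theta$-stable. So a path $x\in P_X(\theta)\setminus P_X(\theta')$ cannot be $\theta'$-stable. We can then write $x=x'ey$, where $e$ has level 2 for some $\alpha\in I$ and
$$g_\alpha(e)-\eta<c_\alpha(e)+c_\alpha(y)+\theta_\alpha\le g_\alpha(e)<\infty.\tag{4}$$

Let $Y$ be the family of simple paths in $H\setminus\{e\}$ from $e^+$ to $w$ of length at most $|y|$. Then $y\in P_Y(\theta)$. Otherwise we could replace $y$ by a dominating $\theta$-stable path and erase cycles. Both steps preserve stability, so we would get a $\theta$-stable member of $X$ that dominates $x$.

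Now fix $\alpha$, $e$ and the length $|y|$. Obtain $\hat c$ from $c$ by replacing $c_\alpha(e)$ with an independent uniform number in $[1,2]$. If $e$ has level 2 under $c$, then $P_Y(\theta)$ and $g_\alpha(e)$ are the same under $c$ and $\hat c$, by Lemma 4.

Given $\hat c$, condition (4) thus confines $c_\alpha(e)$ to $|P_Y(\theta)|$ intervals of length $\eta$, all determined by $\hat c$. The costs $\hat c$ are smooth on $H\setminus\{e\}$ and independent of $c_\alpha(e)$. By part 1, this event has probability at most $\phi\eta\Gamma^{k-1}$. There are at most $kmn$ choices of $\alpha$, $e$ and $|y|$. ∎

## 5 Computing NE

### 5.1 The Algorithm

We use a dynamic program over the expanded game of [1], whose states record who has arrived.

Fix the set $W\subseteq\Omega$ of players who are to arrive. A transition $e$ is *safe* if $e^-\notin F_\alpha$ and $g_\alpha(e)=\infty$ for every $\alpha\notin W$. This implies $e^+\notin F_\alpha$ for these players. By Lemma 1, safety does not depend on the costs.

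Write $\Omega(v)=\{\alpha:v\in F_\alpha\}$. The graph $G_W$ has states $(v,S)$ with $\Omega(v)\subseteq S\subseteq W$. If $S\ne W$, every safe transition $e$ out of $v$ gives an arc from $(v,S)$ to $(e^+,S\cup\Omega(e^+))$. A state $(v,W)$ has no outgoing arcs. It is a *goal* if an infinite path of safe transitions starts at $v$.

A *route* $x$ from $(v,S)$ is a path to a goal. For $\alpha\in W\setminus S$, let $x^\alpha$ be its prefix up to the arrival of $\alpha$. The route costs $c_\alpha(x^\alpha)$ for these players, and 0 for those in $S$. It is *stable* if (2) holds along every $x^\alpha$. By Remark 3, this means that every $x^\alpha$ is $0$-stable for $\alpha$.

By Lemma 2, the NE cost vectors that are finite exactly on $W$ are the costs of stable routes from $(v_0,\Omega(v_0))$, padded with $\infty$. There are none if $\Omega(v_0)\not\subseteq W$. Erasing a cycle from a stable route gives a stable route that dominates it. Hence only simple routes matter, and these have at most $kn$ arcs.

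Let $D_i(s)$ be the set of undominated cost vectors of stable routes from $s$ with at most $i$ arcs.

**Initialization.** Set $D_0(s)=\{\vec0\}$ at goals and $D_0(s)=\emptyset$ elsewhere. The sets at states $(v,W)$ never change.

**Update.** For $s=(v,S)$ with $S\ne W$, consider every arc $e$ from $s$ to a state $s'$, and every $p\in D_i(s')$, such that
$$c_\alpha(e)+p_\alpha\le g_\alpha(e)\quad\text{for all }\alpha\in W\setminus S.$$
Add $c_\alpha(e)$ to these coordinates of $p$. The undominated vectors so obtained form $D_{i+1}(s)$.

**Output.** Collect the padded sets $D_{kn}(v_0,\Omega(v_0))$ over all $W$, and return the undominated vectors.

**Lemma 11.** *For all positive costs, the algorithm returns $\mathsf{NE}_{\mathsf{PO}}$, with an NE for each vector. For fixed $k$, its running time is at most $m^{O(k)}\big(1+\sum_{W,s,i}|D_i(s)|\big)$.*

**Proof.** Replacing the tail of a stable route by a dominating stable tail preserves stability. This proves the update rule by induction on $i$. Back pointers recover a route for each vector. We extend it by a safe path ending in a cycle, and add the punishments of Lemma 2.

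For fixed $k$, the undominated elements among $N$ vectors in $\mathbb R^k$ can be found in time $O(N\log^kN)$ [11]. Each list here has at most one entry per route and choice of $W$, so $\log N=O(kn\log m)$. The time bound follows. ∎

### 5.2 Expected Polynomial-Time Fragments

Call a game *layered* if every closed walk that avoids some target lies, for each $\beta$, entirely inside or entirely outside $F_\beta$. This includes:

- games with a shared target;
- games in which no target can be left;
- games whose only cycles are self-loops.

In particular, the exponential example and the two-player NP-hardness construction of [1] are layered.

**Theorem 12.** *If a $\phi$-smooth game is layered or has two players, then*
$$\mathbb E|\mathsf{NE}_{\mathsf{PO}}|\le4\,(8mn^2\phi)^{k-1}.$$
*For fixed $k$, the expected running time of the algorithm on such games is $m^{O(k)}\phi^{k-1}$.*

**Proof.** Fix $W$, $i$ and $s=(v,S)$ with $S\neq W$. Let $X$ be the set of simple routes from $s$ with at most $i$ arcs. This set does not depend on the costs.

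Suppose the game is layered. We claim that each $x^\alpha$ is simple as a path in the original graph. If it repeated a state $u$, then some player $\beta$ would arrive between the two visits, because $x$ is simple in $G_W$. The closed walk between the visits would avoid $F_\alpha$, meet $F_\beta$, and contain $u\notin F_\beta$. This is impossible.

So the prefixes $x^\alpha$ form an $\alpha$-family. Apply Lemma 9 to it with $\theta=0$, and put $f_\alpha(x)=f(x^\alpha)$. Replacing each set $A$ by $\{x:x^\alpha\in A\}$ turns the separator into one for $f_\alpha$. The functions $f_\alpha$, for $\alpha\in W\setminus S$, are independent, and they are all finite exactly on the stable routes. Lemma 8 gives $\mathbb E|D_i(s)|\le\Gamma^{k-1}$.

For two players with arbitrary targets, split $X$ according to which remaining player arrives first, breaking ties arbitrarily. That player's prefix is simple, so Lemma 9 applies to it. The other player, if there is one, serves as $f_0$. Hence $\mathbb E|D_i(s)|\le2\Gamma$.

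In both cases, summing over $W$ gives the bound $2^{k+1}\Gamma^{k-1}=4(2\Gamma)^{k-1}$. The running time follows from Lemma 11. ∎

### 5.3 Arbitrary Targets

In general, a route may use a transition several times before a player arrives, and Lemma 6 no longer applies. We cut the route into simple segments. Lemma 10 handles a segment when the remaining cost $\theta$ is fixed, but here $\theta$ depends on the same random costs as the segment. To break this dependence, we reserve one cost per player that moves $\theta$ and affects no segment.

**Theorem 13.** *For every $k$ there is a constant $a_k$ with the following property. For every $\phi$-smooth $k$-player game and every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$, both $|\mathsf{NE}_{\mathsf{PO}}|$ and the running time of the algorithm are at most $(m\phi/\varepsilon)^{a_k}$.*

**Proof.** Fix $W$, $i\le kn$ and $s=(v,S)$ with $S\ne W$. By Lemma 11, it suffices to bound $|D_i(s)|$. Call a stable route from $s$ with at most $i$ arcs *optimal* if its cost lies in $D_i(s)$. Optimal routes are simple in $G_W$.

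*Step 1: cutting a route.* Let $x$ be optimal. For $\alpha\in W\setminus S$, the *pivot* $e_\alpha$ is the last transition of $x^\alpha$ that has positive level for $\alpha$, if there is one.

Mark every arc of $x$ at which a player arrives, and every arc whose source in $V$ is the source of a pivot. The route leaves each state of $V$ at most $k$ times, so there are $J\le k^2+k$ marked arcs. Number them from the end, and write
$$x=y_Jd_J\cdots y_2d_2\,y_1d_1,$$
where the $d_j$ are the marked arcs. Each $y_j$ is a possibly empty simple path, along which the set $S_j$ of arrived players is constant. Put $I_j=W\setminus S_j$.

The *scheme* of $x$ lists the pivots with their levels, the marked arcs, and the lengths $|y_j|$. For fixed $k$, polynomially many schemes are possible. Fix one. We bound the number of optimal routes with this scheme.

Let $H_j$ consist of the safe transitions $e$ with $\Omega(e^-)\cup\Omega(e^+)\subseteq S_j$ whose source is not the source of a pivot. Let $X_j$ be the segment family in $H_j$, for the players $I_j$, with the endpoints and length bound that the scheme prescribes for $y_j$.

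For an optimal route with this scheme, let $\sigma_j=d_jy_{j-1}\cdots y_1d_1$ be the part after $y_j$. Let $\theta_j\in[0,kn]^{I_j}$ be its cost. Then
$$y_j\in P_{X_j}(\theta_j).\tag{5}$$
Indeed, $y_j$ is $\theta_j$-stable. Replacing it by a dominating $\theta_j$-stable member of $X_j$ would give a dominating route of no greater length. That route would be stable by Remark 3, contradicting optimality.

*Step 2: reserving the pivots.* Let $\gamma\in(0,1)$ be a parameter, and write $z_\alpha=c_\alpha(e_\alpha)$. Obtain $c^*$ from $c$ by replacing each $z_\alpha$ with an independent uniform number. This number is drawn from $[1,2]$ if the scheme gives the pivot level 2, and from $(0,\gamma/\phi)$ if it gives level 1. The costs $c^*$ are independent of the $z_\alpha$, and they are smooth on every $H_j$.

Except with probability $k\gamma$, every $z_\alpha$ exceeds $\gamma/\phi$. Suppose this holds and some optimal route has our scheme, so that the pivots have the prescribed levels. By Lemma 4, all costs, levels and values of $g$ on $H_j$ then agree under $c$ and $c^*$, for the players in $I_j$. So (5) also holds under $c^*$. From now on, the sets $P_{X_j}(\theta)$ are computed with $c^*$.

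*Step 3: candidate segments.* For an integer $N_j$ chosen below, let $\Lambda_j$ consist of:

- all paths in $P_{X_j}(\theta)$, where $\theta$ ranges over the grid of spacing $1/N_j$ in $[0,kn]^{I_j}$;
- all paths in $X_j$ that, for some $\alpha\in I_j$, use only transitions of level 0 under $c^*$.

By Lemma 5, there are almost surely at most $k$ paths of the second kind. Define the exceptional set
$$\Theta_j=\{\theta\in[0,kn]^{I_j}:P_{X_j}(\theta)\not\subseteq\Lambda_j\}.$$
Both $\Lambda_j$ and $\Theta_j$ depend only on $c^*$. Apply Lemma 10, rounding $\theta$ up to the grid in part 2 and integrating over $\theta$. This gives
$$\mathbb E|\Lambda_j|\le(knN_j+1)^k\,\Gamma^{k-1}+k,\qquad \mathbb E\,\mathrm{vol}(\Theta_j)\le Q/N_j,\tag{6}$$
where $Q=(kn)^k\,kmn\phi\,\Gamma^{k-1}$.

For $j=1,\dots,J$ in turn, set
$$N_j=\Big\lceil\frac{K_1\cdots K_{j-1}\,\phi^kQ}{\gamma}\Big\rceil,\qquad K_j=\frac{(knN_j+1)^k\,\Gamma^{k-1}+k}{\gamma}.$$
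By Markov's inequality, except with probability $J\gamma$, we have $|\Lambda_j|\le K_j$ for all $j$.

*Step 4: avoiding the exceptional sets.* Let $\Sigma_j$ be the set of routes $\sigma=d_jy_{j-1}\cdots y_1d_1$ such that $y_h\in\Lambda_h$ for all $h<j$, and such that every $\alpha\in I_j$ has a pivot that occurs in $\sigma^\alpha$. This set depends only on $c^*$.

For $\sigma\in\Sigma_j$ and $\alpha\in I_j$, the cost of $\sigma$ to $\alpha$ has the form $\mu_\alpha z_\alpha+b_\alpha$. Here $\mu_\alpha$ is a positive integer and $b_\alpha$ is determined by $c^*$. Given $c^*$, the cost vector of $\sigma$ therefore has a density on $\mathbb R^{I_j}$ bounded by $\phi^k$.

By (6), the probability that $|\Sigma_j|\le K_1\cdots K_{j-1}$ and some member of $\Sigma_j$ has its cost in $\Theta_j$ is at most
$$K_1\cdots K_{j-1}\,\phi^k\,Q/N_j\le\gamma.$$
Altogether, except with probability $(2J+k)\gamma$, the conclusion of Step 2 holds, every $|\Lambda_j|$ is at most $K_j$, and no member of any $\Sigma_j$ has its cost in $\Theta_j$.

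*Step 5: counting.* On this event, let $x$ be any optimal route with our scheme. We show by induction on $j$ that $y_j\in\Lambda_j$.

If $y_j$ uses only level-0 transitions for some player in $I_j$, this holds by definition. Otherwise, for every $\alpha\in I_j$, the segment $y_j$ contains a transition of positive level. The pivot $e_\alpha$ is the last such transition of $x^\alpha$, and it is marked, so it occurs in $\sigma_j^\alpha$. With the induction hypothesis, this gives $\sigma_j\in\Sigma_j$. Hence $\theta_j\notin\Theta_j$, and (5) yields $y_j\in\Lambda_j$.

Thus at most $K_1\cdots K_J$ optimal routes have this scheme. Since $J\le k^2+k$, this product is polynomial in $m$, $\phi$ and $1/\gamma$ for fixed $k$.

Let $T$ be the number of choices of $W$, $s$, $i$ and the scheme, which is polynomial in $m$. Take $\gamma=\varepsilon/((2k^2+3k)T)$. A union bound and Lemma 11 complete the proof. ∎

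The exponent $a_k$ given by this proof grows rapidly with $k$. For three or more players in games that are not layered, we do not know whether the expectation is polynomial as well.

## 6 Lower Bounds

We now show that the exponent of $\phi$ in Theorem 12 cannot be reduced, and that $k$ must be fixed. Table 1 summarizes the bounds.

| Games, with $k$ fixed | Worst case [1] | $\phi$-smooth |
|---|---|---|
| Two players | exponential | $O(mn^2\phi)$ in expectation |
| Layered | exponential | $O((mn^2\phi)^{k-1})$ in expectation |
| Arbitrary | exponential | $\mathrm{poly}(m,\phi,1/\varepsilon)$ with probability $1-\varepsilon$ |

*Table 1: The size of $\mathsf{NE}_{\mathsf{PO}}$.*

**Theorem 14.** *For $k\ge2$ and $b\ge1$, put $n=(k-1)b+2$ and $\phi=2(k-1)n2^b$. There is a $\phi$-smooth $k$-player game with a shared target, $n$ states and at most $2n+2^k$ transitions in which, almost surely,*
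$$|\mathsf{NE}_{\mathsf{PO}}|\ge2^{b(k-1)}=\Big(\frac{\phi}{2(k-1)n}\Big)^{k-1}.$$

**Proof.** We adapt [1, Example 2], keeping the smallest charge above the total noise. Let $\Delta=n/\phi$.

The game is a chain of states $s_{j,i}$, for $1\le j<k$ and $0\le i<b$, followed by a state $u$ and the target. At $s_{j,i}$, Player $j$ decides whether it or Player $k$ pays $2^i\Delta$. At $u$, every player either agrees or objects. If anyone objects, everyone pays $1/2$. All other nominal costs are zero. Every cost receives independent uniform noise from $(0,1/\phi)$, so each player's total noise is less than $\Delta$.

There are $2^{b(k-1)}$ outcomes without an objection. Each costs every player less than $(k-1)2^b\Delta=1/2$. Each is an NE outcome, since the other players can object after any deviation.

The nominal cost vectors of these outcomes are distinct, have entries in $\Delta\mathbb Z$, and have the same sum. So, of any two, each exceeds the other by at least $\Delta$ in some coordinate. They remain incomparable after the noise is added. No outcome with an objection dominates any of them. ∎

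For fixed $k$, these games have size $O(\log\phi)$ and $\Omega((\phi/\log\phi)^{k-1})$ Pareto-optimal NE. For $b=k$, they have $m\phi=2^{O(k)}$ and at least $2^{k(k-1)}$ Pareto-optimal NE. So the degree of any polynomial bound must grow at least linearly with $k$.

## 7 Existence, Thresholds and the Price of Stability

The *social cost* of an outcome is the sum of the players' costs. The *price of stability* is the least social cost of an NE divided by the least social cost of any outcome, whenever this ratio is defined.

**Corollary 15.** *Fix $k$. In a $\phi$-smooth $k$-player game, one can decide whether an NE exists, decide whether some NE costs at most a given vector, and compute the price of stability. The answers are always exact. The running time is $\mathrm{poly}(m,\phi,1/\varepsilon)$ with probability at least $1-\varepsilon$. It is polynomial in expectation for layered games and for two players.*

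**Proof.** By Section 5.1, every NE cost vector equals or is dominated by a member of $\mathsf{NE}_{\mathsf{PO}}$. Scanning this set answers the first two questions and finds the least social cost of an NE. The least social cost of any outcome is a shortest-path distance in $G_\Omega$, where an arc $e$ out of $(v,S)$ has length $\sum_{\alpha\notin S}c_\alpha(e)$. The time bounds follow from Theorems 12 and 13. ∎

The price of anarchy depends on dominated equilibria, and our results do not cover it.

## Related Work

The model, the characterization by punishments and the worst-case complexity are due to Klimoš, Larsen, Štefaňák and Thaarup [10] and to Almagor, Alur and Bansal [1]. Sections 3.1 and 5.1 adapt their approach, and our contribution is its analysis under noise. Brihaye et al. [7] study related worst-case problems in turn-based games.

Smoothed bounds on Pareto sets begin with Beier and Vöcking [4]. They were sharpened by Beier, Röglin and Vöcking [3], and extended to several objectives by Röglin and Teng [15], Moitra and O'Donnell [14], and Brunsch and Röglin [8]. For $d$ perturbed linear objectives in $N$ variables with quasiconcave densities, [8] gives the bound $O(N^{2d}\phi^d)$. These Pareto bounds concern a fixed feasible set. The passage from pseudopolynomial to smoothed polynomial time in [5] allows random linear constraints, but with independent coefficients, so it does not apply to (2). Our high-probability notion of smoothed complexity is the one used there.

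Three ideas in our proofs have predecessors. Exposing all costs except one on which two solutions differ comes from [3]. Processing the objectives one at a time, as in Lemma 8, is related to the witness constructions of [8, 14]. Describing a path by its transitions of positive level resembles Eppstein's description by departures from a shortest-path tree [9].

For games, smoothed algorithms are known for zero-sum discounted and mean-payoff games [2, 12, 13], and for finding one pure equilibrium in network coordination games [6]. We know of no earlier smoothed bound for the Pareto-optimal equilibria of nonzero-sum games played on state graphs.

## References

1. S. Almagor, R. Alur, S. Bansal. Equilibria in quantitative concurrent games. arXiv:1809.10503, 2018.
2. A. Asadi, K. Chatterjee, R. Luo. Algorithms with smoothed polynomial-time complexity for deterministic discounted-sum and mean-payoff games. arXiv:2610.14150, 2026.
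3. R. Beier, H. Röglin, B. Vöcking. The smoothed number of Pareto optimal solutions in bicriteria integer optimization. *IPCO*, 2007.
4. R. Beier, B. Vöcking. Random knapsack in expected polynomial time. *J. Comput. Syst. Sci.* 69(3), 2004.
5. R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35(4), 2006.
6. S. Boodaghians, R. Kulkarni, R. Mehta. Smoothed efficient algorithms and reductions for network coordination games. arXiv:1809.02280, 2018.
7. T. Brihaye, V. Bruyère, A. Goeminne, N. Thomasset. On relevant equilibria in reachability games. arXiv:1907.05481, 2019.
8. T. Brunsch, H. Röglin. Improved smoothed analysis of multiobjective optimization. *J. ACM* 62(1), 2015.
9. D. Eppstein. Finding the $k$ shortest paths. *SIAM J. Comput.* 28(2), 1998.
10. M. Klimoš, K. G. Larsen, F. Štefaňák, J. Thaarup. Nash equilibria in concurrent priced games. *LATA*, 2012.
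11. H. T. Kung, F. Luccio, F. P. Preparata. On finding the maxima of a set of vectors. *J. ACM* 22(4), 1975.
12. B. Loff, M. Skomra. Smoothed analysis of deterministic discounted and mean-payoff games. arXiv:2402.03975, 2024.
13. B. Loff, M. Skomra. Smoothed analysis of policy iteration and value iteration for deterministic discounted and mean-payoff games played on any graph. arXiv:2610.22149, 2026.
14. A. Moitra, R. O'Donnell. Pareto optimal solutions for smoothed analysts. *STOC*, 2011.
15. H. Röglin, S.-H. Teng. Smoothed analysis of multiobjective optimization. *FOCS*, 2009.
16. D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51(3), 2004.
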